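\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{bm}
\usepackage[sort,compress,numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\tilde}{\widetilde}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\tX}{\tilde{\mathbf{X}}}
\newcommand{\bX}{\breve{\mathbf{X}}}
\newcommand{\tD}{\tilde{\Delta}}
\newcommand{\tS}{\tilde{\Sigma}}
\newcommand{\LA}{\mathcal{L}(\mathbf{A})}
\newcommand{\eps}{\varepsilon}
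\newcommand{\asto}{\overset{\mathrm{a.s.}}{\longrightarrow}}
\newcommand{\dto}{\overset{\mathrm{d}}{\longrightarrow}}

\begin{document}
\title{A short proof of the limit theorems for eigenvectors of the normalized Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Tang and Priebe for the Laplacian spectral embedding of a random dot product graph, and of the linear expansion and the almost sure limit of the squared error that accompany it. We align the embedding with the latent positions scaled by the \emph{observed} degrees. The eigenvalue equation then yields two exact matrix identities, and these replace the perturbation theory of eigenspaces. The average degree need only grow faster than $\log n$, rather than $\log^4 n$. We also show that the original high-probability bound on the remainder needs a logarithmic correction for dense graphs, and we prove the corrected bound.
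\end{abstract}

\section{Introduction}
\label{sec:introduction}
Spectral methods represent the vertices of a graph by the rows of a matrix of leading eigenvectors. To predict how well a clustering or testing procedure will perform on these rows, one needs to know their distribution. For random dot product graphs, Athreya et al.\ \cite{athreya} found the limiting distribution when the eigenvectors are those of the adjacency matrix, and Tang and Priebe \cite{TP} found it for the normalized Laplacian. The main result of \cite{TP} has two parts. Theorem~3.1 there expands the error of the embedding linearly in the edge variables and identifies the almost sure limit of its squared Frobenius norm. Theorem~3.2 says that each row of the error is asymptotically a mixture of multivariate normals.

The proof in \cite{TP} compares the eigenvectors of the observed Laplacian with those of its population version. It uses concentration of both the adjacency matrix and the Laplacian, the Davis--Kahan theorem, three approximate commutation relations between eigenvector overlaps and eigenvalues, and a lemma containing seven further estimates. The squared error is then split into three terms, each handled by the entropy method and a separate calculation of its mean.

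Later work has widened the scope of the theorem. It has been extended to indefinite kernels \cite{grdpg} and to the random walk Laplacian \cite{modell}. The closest recent treatment is that of Park and Hao \cite{parkhao}, who follow the approach of \cite{TP} for a family of degree normalizations, with average degree $\omega(\log^2 n)$. Fan et al.\ \cite{fan} obtain asymptotic normality for generalized Laplacians from local laws, and Ke and Wang \cite{kewang} obtain row-wise bounds by a leave-one-out analysis. General deterministic expansions of eigenspaces with quadratic remainders are also available; see \cite{zhongling} and its references.

Our aim is to show that the original theorem needs very little of this machinery. We regard the Laplacian as a perturbation of a rank $d$ matrix that retains the observed degrees, and we work with its explicit factor instead of its eigenvectors. The perturbation analysis then reduces to Weyl's inequality and the two identities in Eq.~\eqref{eq:two}. Moreover, both leading terms of the error at a vertex are linear in a single weighted sum of the edges at that vertex. One covariance calculation therefore gives the normal limit and the Frobenius limit together. The only result we use about random matrices is the standard bound on the spectral norm of a centered adjacency matrix.

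Several ingredients are borrowed. The passage from the Frobenius norm to a single row by exchangeability is from \cite{TP}, and our splitting of the Laplacian appears there as an intermediate step in a lemma. Procrustes alignment of factors is standard in low-rank matrix recovery \cite{tu,ma}. The inequality in Lemma~\ref{lem:identity} is a case of the classical Lipschitz bound for the matrix square root \cite{ando}. Lemma~\ref{lem:rows} is a case of Finner's inequality \cite{finner} and of the tail bound for read-$k$ families \cite{gavinsky}. We prove each of these where it is used. Our contribution is the way they are combined.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:results} states the theorems, compares the statements with those in \cite{TP}, and outlines the argument. Section~\ref{sec:conclusions} concludes, and the appendix contains the complete proofs. Numbered references to \cite{TP} are to its arXiv version of July 2016.

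\section{Background and Setting}
\label{sec:setup}
\begin{definition}[Random dot product graph]
Let $\mathcal{X}\subset\mathbb{R}^d$ be a set all of whose inner products $x^\top y$ lie in $[0,1]$, let $F$ be a distribution on $\mathcal{X}$, and let $\rho_n\in(0,1]$. Draw $X_1,\dots,X_n$ independently from $F$, let $\m{X}$ have rows $X_i^\top$, and put $\m{P}=(p_{ij})=\rho_n\m{X}\m{X}^\top$. Given $\m{X}$, let $\m{A}=(a_{ij})$ be symmetric with zero diagonal and independent entries $a_{ij}\sim\mathrm{Bernoulli}(p_{ij})$ for $i<j$. We write $(\m{X},\m{A})\sim\mathrm{RDPG}(F)$ and call $\rho_n$ the sparsity factor.
\end{definition}

Put $d_i=\sum_j a_{ij}$, $t_i=\sum_j p_{ij}$, $\m{D}=\diag(d_i)$ and $\m{T}=\diag(t_i)$. We usually omit the index $n$ from matrices. The joint law of the graphs for different $n$ is arbitrary.

\begin{definition}[Laplacian spectral embedding]
Let $\LA=\m{D}^{-1/2}\m{A}\m{D}^{-1/2}$. Let $\m{S}$ be the diagonal matrix of its $d$ largest eigenvalues and $\m{U}$ an $n\times d$ matrix of corresponding orthonormal eigenvectors. The embedding and its target are
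\[
\bX=\m{U}\m{S}^{1/2}\qquad\text{and}\qquad \tX=\rho_n^{1/2}\m{T}^{-1/2}\m{X}.
\]
Their rows, as column vectors, are $\breve X_i$ and $\tilde X_i=X_i/(\sum_jX_i^\top X_j)^{1/2}$. If a vertex is isolated or $\m{S}$ has a negative entry, we set $\bX=\m{0}$.
\end{definition}

Let $\mu=\Ex[X_1]$ and $\Delta=\Ex[X_1X_1^\top]$. Throughout, $d$ and $F$ are fixed, $\Delta$ is invertible, and
\begin{gather}
\label{eq:kappa}
x^\top\mu\ge\kappa\quad\text{for some $\kappa>0$ and all $x\in\mathcal{X}$},\\
\label{eq:sparsity}
\rho_n\to\rho\in[0,1],\qquad n\rho_n/\log n\to\infty .
\end{gather}

\begin{remark}
Eq.~\eqref{eq:sparsity} covers both regimes of \cite{TP}, namely $\rho_n\equiv1$, and $\rho_n\to0$ with $n\rho_n=\omega(\log^4n)$. Eq.~\eqref{eq:kappa} says that the smallest expected degree has order $n\rho_n$. This is taken for granted in \cite{TP}, in the paragraph after Lemma~B.1, and is Condition~1(c) in \cite{parkhao}. Remark~\ref{rem:kappa} shows that it cannot simply be omitted.
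\end{remark}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. An event holds \emph{with high probability} if, for every $c>0$, its probability is at least $1-n^{-c}$ for all large $n$. As in \cite{TP}, $\xi=O_{\Pr}(r_n)$ means that for every $c>0$ there is a $C$ such that $\Pr(|\xi|>Cr_n)\le n^{-c}$ for all large $n$. This is stronger than $\xi/r_n$ being bounded in probability.

Besides the scalar inequalities of Hoeffding, Bernstein and Chernoff \cite{blm}, we use the following bound.

\begin{lemma}[{Lei and Rinaldo \cite[Theorem~5.2]{leirinaldo}}]
\label{lem:norm}
For every $c>0$ there is a constant $C$ with the following property. If $\m{A}$ is the adjacency matrix of a graph on $n$ vertices with independent edges, each of probability at most $q$, and $nq\ge\log n$, then $\|\m{A}-\Ex\m{A}\|\le C\sqrt{nq}$ with probability at least $1-n^{-c}$.
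\end{lemma}

\section{Limit results for Laplacian spectral embedding}
\label{sec:results}
Let $\tD=\Ex[X_1X_1^\top/X_1^\top\mu]$, which is invertible because $\tD\succeq\Delta$. Define
\begin{equation}
\label{eq:Sigma}
\begin{gathered}
h(x,y)=\frac{\tD^{-1}y}{y^\top\mu}-\frac{x}{2x^\top\mu},\\
\tS(x)=\Ex\Bigl[h(x,X_1)h(x,X_1)^\top\,\frac{x^\top X_1(1-\rho\,x^\top X_1)}{x^\top\mu}\Bigr].
\end{gathered}
\end{equation}
The choices $\rho=1$ and $\rho=0$ give the dense and sparse covariance matrices of \cite{TP}.

\begin{theorem}
\label{thm:expansion}
Let $(\m{X},\m{A})\sim\mathrm{RDPG}(F)$ satisfy the assumptions of Section~\ref{sec:setup}. There are orthogonal matrices $\m{W}=\m{W}_n$ such that
\begin{equation}
\label{eq:expansion}
\begin{split}
\bX\m{W}-\tX={}&\m{T}^{-1/2}(\m{A}-\m{P})\m{T}^{-1/2}\tX(\tX^\top\tX)^{-1}\\
&+\tfrac12(\m{I}-\m{D}\m{T}^{-1})\tX+\m{R},
\end{split}
\end{equation}
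where $n\rho_n\|\m{R}\|_F$ is bounded in probability and
\begin{equation}
\label{eq:remainder}
\|\m{R}\|_F=O_{\Pr}\Bigl(\frac{1+\sqrt{\rho_n\log n}}{n\rho_n}\Bigr).
\end{equation}
Furthermore,
\begin{equation}
\label{eq:frobenius}
n\rho_n\|\bX\m{W}-\tX\|_F^2\asto\int\tr\tS(x)\,dF(x).
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:clt}
With the same matrices $\m{W}$, for each fixed $i$,
\[
\Bigl(X_i,\ n\rho_n^{1/2}\bigl(\m{W}^\top\breve X_i-\tilde X_i\bigr)\Bigr)\dto\bigl(X,\ \tS(X)^{1/2}g\bigr),
\]
where $X\sim F$ and $g\sim\mathcal{N}(0,\m{I}_d)$ are independent. In particular, the scaled error converges in distribution to the mixture $\int\mathcal{N}(0,\tS(x))\,dF(x)$.
\end{theorem}

For a stochastic blockmodel $X_i$ takes finitely many values, so we may condition on it.

\begin{corollary}
If $F=\sum_{k=1}^K\pi_k\delta_{\nu_k}$ with all $\pi_k>0$, then conditionally on $X_i=\nu_k$ we have $n\rho_n^{1/2}(\m{W}^\top\breve X_i-\tilde X_i)\dto\mathcal{N}(0,\tS(\nu_k))$.
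\end{corollary}

The next three remarks compare these statements with those in \cite{TP}. The proofs do not depend on them.

\begin{remark}[The value of the limit]
Let $\tilde\mu=\Ex[X_1/X_1^\top\mu]$. Expand $\|h(X_2,X_1)\|^2$ and integrate one variable at a time, using the definition of $\tD$ in the cross term. The limit in Eq.~\eqref{eq:frobenius} becomes
\begin{multline*}
\Ex\Bigl[\frac{X_1^\top\tD^{-2}X_1\,(X_1^\top\tilde\mu-\rho X_1^\top\tD X_1)}{(X_1^\top\mu)^2}-\frac{3\|X_1\|^2}{4(X_1^\top\mu)^2}\Bigr]\\
+\rho\,\Ex\Bigl[\frac{(X_1^\top X_2)^2\,X_1^\top\tD^{-1}X_2}{(X_1^\top\mu)(X_2^\top\mu)^2}-\frac{\|X_1\|^2X_1^\top\Delta X_1}{4(X_1^\top\mu)^3}\Bigr],
\end{multline*}
which gives the expanded formulas of \cite{TP} at $\rho=1$ and $\rho=0$. Since $\tD\mu=\mu$, we have $\mu^\top h\equiv\frac12$, so $h$ never vanishes. The limit is therefore positive, except in the degenerate case where $\rho=1$ and $X_1^\top X_2\in\{0,1\}$ almost surely. Outside that case, Eqs.~\eqref{eq:remainder} and \eqref{eq:frobenius} give $\|\m{R}\|/\|\bX\m{W}-\tX\|\to0$ almost surely.
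\end{remark}

\begin{remark}[The size of the remainder]
\label{rem:log}
The bound printed in \cite{TP} is $\|\m{R}\|_F=O_{\Pr}((n\rho_n)^{-1})$. Theorem~\ref{thm:expansion} always gives this in the usual sense of boundedness in probability, and gives it in the stronger sense of Section~\ref{sec:setup} when $\rho_n\log n=O(1)$. When $\rho_n\log n\to\infty$, the stronger statement is false.

To see this, take $d=1$ and $X_i\equiv\sqrt p$ with $0<p<1$, and let $M$ be the number of edges. Then $\tX=n^{-1/2}\bm{1}$, and the two leading terms of Eq.~\eqref{eq:expansion} add up to the vector with entries $(d_i/t_i-1)/(2\sqrt n)$. Since $\|\bX\|\le1$, we have $\tX^\top(\bX\m{W}-\tX)\le0$ for either choice of $\m{W}=\pm1$. Hence
\[
n\rho_n\|\m{R}\|_F\ge-n\rho_n\tX^\top\m{R}\ge\frac{\rho_n}{2}\sum_i\Bigl(\frac{d_i}{t_i}-1\Bigr)=\frac{M-\Ex M}{np}-\frac{\rho_n}{2}.
\]
The right side exceeds a given constant once $M$ is $O(\rho_n^{-1/2})=o(\sqrt{\log n})$ standard deviations above its mean. By the Berry--Esseen theorem this has probability $n^{-o(1)}$. The correction affects neither limit theorem.
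\end{remark}

\begin{remark}[Small expected degrees]
\label{rem:kappa}
Take $d=1$ and $\rho_n\equiv1$, and let $X_i$ be the square of a uniform variable on $[0,1]$, so that Eq.~\eqref{eq:kappa} fails. With probability tending to one, the smallest $X_i$ is below $n^{-3/2}$ and its vertex is isolated, so $\LA$ is undefined. Embedding only the other vertices and placing isolated ones at the origin does not rescue the expansion. At an isolated vertex the row of $\m{R}$ is then $-\tilde X_i/2$. The number of vertices with $X_i\in[1/n,2/n]$ is of order $\sqrt n$; each has $\tilde X_i\ge1/n$ and is isolated with probability at least $(1-2/n)^n$. So $n\|\m{R}\|_F$ is not bounded in probability.
\end{remark}

\subsection{Proof sketch for Theorem~\ref{thm:expansion} and Theorem~\ref{thm:clt}}
\label{sec:sketch}
We start from the exact decomposition
\begin{equation}
\label{eq:split}
\LA=\m{Z}\m{Z}^\top+\m{N},\quad \m{Z}=\rho_n^{1/2}\m{D}^{-1/2}\m{X},\quad \m{N}=\m{D}^{-1/2}(\m{A}-\m{P})\m{D}^{-1/2}.
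\end{equation}
The dependence between $\m{Z}$ and $\m{N}$ does no harm, because the next step is deterministic. By the polar decomposition, we can choose an orthogonal $\m{W}$ such that, with $\m{Y}=\bX\m{W}$, the matrix $\m{K}=\m{Y}^\top\m{Z}$ is symmetric and positive semidefinite. This is the $\m{W}$ of both theorems; if a vertex is isolated we take $\m{W}=\m{I}$.

With $\m{G}=\m{Y}^\top\m{Y}$, the eigenvalue equation reads $\LA\m{Y}=\m{Y}\m{G}$. Substituting Eq.~\eqref{eq:split}, and then multiplying by $\m{Y}^\top$, gives
\begin{equation}
\label{eq:two}
\m{Y}\m{G}=\m{Z}\m{K}+\m{N}\m{Y},\qquad \m{G}^2=\m{K}^2+\m{Y}^\top\m{N}\m{Y}.
\end{equation}
The second identity bounds $\m{G}-\m{K}$ by $\m{Y}^\top\m{N}\m{Y}$. The first then shows that $\m{Y}$ is close to $\m{Z}$ and, on a second reading, that $\m{Y}-\m{Z}$ equals $\m{N}\m{Y}\m{G}^{-1}$ to first order. This is the first term of Eq.~\eqref{eq:expansion}. The second term is the first-order part of $\m{Z}-\tX$, obtained by expanding the scalars $(t_i/d_i)^{1/2}$.

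Each row of the resulting linear term is a sum of independent vectors, which leads to Theorem~\ref{thm:clt}. Each edge enters only two rows, so the squared lengths of the rows obey a law of large numbers. This leads to Eq.~\eqref{eq:frobenius}.

\section{Summary and Conclusions}
\label{sec:conclusions}
The limit theorems of \cite{TP} follow from Eq.~\eqref{eq:two}, one spectral norm bound, and classical facts about sums of independent variables. No population eigenvector appears in the proof, so repeated eigenvalues need no special treatment.

The proof of Theorem~\ref{thm:clt} remains valid when $\liminf\kappa n\rho_n/\log n>1$; see Remark~\ref{rem:threshold}. For the present model this gives a limit law, though no rate of convergence, at the logarithmic degrees about which Xie \cite{xie} asked. The method has two limitations. Exchangeability controls a fixed row but gives no sharp bound for the worst row. Also, Lemma~\ref{lem:identity} uses positive semidefiniteness, so the indefinite models of \cite{grdpg} would need a further argument.

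\appendix
\section{Proof of Theorem~\ref{thm:expansion} and Theorem~\ref{thm:clt}}
We first rewrite the linear term and state a deterministic bound on $\m{R}$. Section~\ref{sec:proof-clt} deduces Theorem~\ref{thm:clt} from this bound, Section~\ref{sec:proof-prop} proves the bound, and Section~\ref{sec:proof-frob} completes the proof of Theorem~\ref{thm:expansion}. Throughout, $n$ is large, $\m{W}$ is as in Section~\ref{sec:sketch}, $\m{R}$ is defined by Eq.~\eqref{eq:expansion}, and $C$ denotes constants that depend only on $F$, $\kappa$ and the constant $C_0$ introduced below.

\paragraph{The linear term.}
Put $\eps=(n\rho_n)^{-1/2}$, $\mu_n=n^{-1}\sum_jX_j$, $m_i=X_i^\top\mu_n$ and $V_i=X_i/m_i$. Then
\[
t_i=\frac{m_i}{\eps^2},\qquad \tilde X_i=\frac{X_i}{\sqrt{nm_i}},\qquad \mu_n^\top V_i=1,\qquad \tD_n:=\tX^\top\tX=\frac1n\sum_j\frac{X_jX_j^\top}{m_j}.
\]
Since $\|x\|\le1$ on $\mathcal{X}$, Hoeffding's inequality shows that the event
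\[
\mathcal{G}_n=\{\|\mu_n-\mu\|\le\kappa/2,\ \ n^{-1}\m{X}^\top\m{X}\succeq\Delta/2\}
\]
holds with high probability. On $\mathcal{G}_n$ we have $\kappa/2\le x^\top\mu_n\le1$ for all $x\in\mathcal{X}$. Hence $\|V_i\|\le C$, $\|\tilde X_i\|\le Cn^{-1/2}$ and $\tD_n\succeq\Delta/2$. Define
\[
\xi_i=\eps\sum_j(a_{ij}-p_{ij})V_j,\qquad \m{J}=\frac1n\sum_{i,j}(a_{ij}-p_{ij})V_iV_j^\top .
\]
Let $\m{E}=\m{T}^{-1/2}(\m{A}-\m{P})\m{T}^{-1/2}$, $\theta_i=d_i/t_i-1$ and $\bm\Theta=\diag(\theta_i)$. With a subscript $i$ denoting the $i$-th row written as a column, substitution gives
\begin{equation}
\label{eq:rows}
(\m{E}\tX)_i=\frac{\eps\,\xi_i}{\sqrt{nm_i}},\qquad \theta_i=\frac{\eps\,\mu_n^\top\xi_i}{m_i},\qquad \tX^\top\m{E}\tX=\eps^2\m{J}.
\end{equation}
The right side of Eq.~\eqref{eq:expansion} is $\m{E}\tX\tD_n^{-1}-\frac12\bm\Theta\tX+\m{R}$. Its $i$-th row therefore gives
\begin{equation}
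\label{eq:linear}
\begin{gathered}
n\rho_n^{1/2}(\m{W}^\top\breve X_i-\tilde X_i)=B_n(X_i)\,\xi_i+n\rho_n^{1/2}\m{R}_i,\\
\text{where}\quad B_n(x)=\frac{1}{\sqrt{x^\top\mu_n}}\Bigl(\tD_n^{-1}-\frac{x\mu_n^\top}{2x^\top\mu_n}\Bigr).
\end{gathered}
\end{equation}

\paragraph{Its covariance.}
Condition on $\m{X}$ and suppose that $\mathcal{G}_n$ holds. The mean of $\xi_i$ comes from the term $j=i$ alone, and has norm at most $C\eps\rho_n\le Cn^{-1/2}$. The covariance and the second moment matrix of $\xi_i$ thus both equal $\Gamma_n(X_i)+O(1/n)$, uniformly in $i$, where
\[
\Gamma_n(x)=\frac1n\sum_j x^\top X_j\,(1-\rho_nx^\top X_j)\frac{X_jX_j^\top}{(X_j^\top\mu_n)^2}.
\]
Define $B$ and $\Gamma$ by replacing $\mu_n,\tD_n,\rho_n$ with $\mu,\tD,\rho$, and the average with an expectation. Since $B(x)y/(y^\top\mu)=h(x,y)/\sqrt{x^\top\mu}$, we have $B\Gamma B^\top=\tS$. Moreover, almost surely,
\begin{equation}
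\label{eq:lln}
B_n\to B\quad\text{and}\quad\Gamma_n\to\Gamma\quad\text{uniformly on $\mathcal{X}$}.
\end{equation}
Indeed, the average of any bounded function of the $X_j$ converges almost surely, by Hoeffding's inequality and the Borel--Cantelli lemma. In particular $\mu_n\to\mu$, so replacing $\mu_n,\rho_n$ with $\mu,\rho$ costs $o(1)$ uniformly. After this replacement $\tD_n$ is such an average, and $\Gamma_n(x)$ is a quadratic polynomial in $x$ whose coefficients are such averages.

\paragraph{Tail bounds.}
Under the same conditioning, each coordinate of $\xi_i$ is a sum of independent terms bounded by $C\eps$, with total mean and variance at most $C$ in size. Each entry of $\m{J}$ is a sum over $i\le j$ of independent terms bounded by $C/n$, with total mean and variance at most $C\rho_n$ in size. Bernstein's inequality gives, for $s\ge1$,
\begin{equation}
\label{eq:tails}
\begin{aligned}
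\Pr\bigl(\|\xi_i\|>C(\sqrt s+\eps s)\mid\m{X}\bigr)&\le2d\,e^{-s},\\
\Pr\bigl(\|\m{J}\|_F>C(1+\sqrt{\rho_ns}+s/n)\mid\m{X}\bigr)&\le2d^2e^{-s}.
\end{aligned}
\end{equation}
In particular, each conditional moment of $\|\xi_i\|$ and $\|\m{J}\|_F$ is bounded on $\mathcal{G}_n$. For a constant $C_0\ge2$, let
\[
\mathcal{E}_n=\mathcal{G}_n\cap\{C_0^{-1}\le d_i/t_i\le C_0\text{ for all }i\}\cap\{\|\m{A}-\m{P}\|\le C_0/\eps\}.
\]
Since $\eps^2\log n\to0$, Eqs.~\eqref{eq:rows} and \eqref{eq:tails}, with $s$ a multiple of $\log n$, show that $\max_i|\theta_i|\le\frac12$ with high probability. Now apply Lemma~\ref{lem:norm} given $\m{X}$, noting that $\|\Ex[\m{A}\mid\m{X}]-\m{P}\|\le1$. We find that for every $c>0$ there is a $C_0$ such that
\begin{equation}
\label{eq:good}
\Pr(\mathcal{E}_n)\ge1-n^{-c}\quad\text{for all large $n$}.
\end{equation}

\begin{proposition}
\label{prop:main}
Fix $C_0$ and let $\sigma=(n^{-1}\sum_i\|\xi_i\|^4)^{1/4}$. For all large $n$, the following hold on $\mathcal{E}_n$.
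\begin{enumerate}
\item[(a)] $\|\m{R}\|_F\le C\eps^2(1+\sigma^2+\|\m{J}\|_F)$.
\item[(b)] $\m{R}$ is determined by $(\m{X},\m{A})$, and relabeling the vertices permutes its rows accordingly.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:clt}}
\label{sec:proof-clt}
Fix $C_0$ so that $\Pr(\mathcal{E}_n)\to1$. Proposition~\ref{prop:main}(a) and the moment bounds give
\begin{equation}
\label{eq:meansquare}
\Ex\bigl[\|\m{R}\|_F^2\,1_{\mathcal{E}_n}\bigr]\le C\eps^4 .
\end{equation}
The law of $(\m{X},\m{A})$ and the event $\mathcal{E}_n$ are invariant under relabeling. By Proposition~\ref{prop:main}(b), all $n$ rows contribute equally to Eq.~\eqref{eq:meansquare}. Hence $\Ex[n^2\rho_n\|\m{R}_i\|^21_{\mathcal{E}_n}]\le C\eps^2$, and $n\rho_n^{1/2}\m{R}_i\to0$ in probability.

The theorem concerns only the law of each graph separately, so we may take the latent positions from one infinite i.i.d.\ sequence and condition on it. For almost every sequence, $\xi_i$ is a sum of independent vectors bounded by $C\eps\to0$, its mean tends to zero, and its covariance tends to $\Gamma(X_i)$. By the Lindeberg--Feller theorem and Eq.~\eqref{eq:lln}, the conditional law of $B_n(X_i)\xi_i$ converges to $\mathcal{N}(0,\tS(X_i))$. Dominated convergence gives the joint limit of $(X_i,B_n(X_i)\xi_i)$. Eq.~\eqref{eq:linear} and Slutsky's theorem finish the proof. \qed

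\subsection{Proof of Proposition~\ref{prop:main}}
\label{sec:proof-prop}
\begin{lemma}
\label{lem:identity}
Let $\m{Y},\m{Z}\in\mathbb{R}^{n\times d}$ and $\m{N}\in\mathbb{R}^{n\times n}$. Suppose that $\m{G}=\m{Y}^\top\m{Y}\succeq\gamma\m{I}$ with $\gamma>0$, that $\m{K}=\m{Y}^\top\m{Z}$ is symmetric and positive semidefinite, and that $(\m{Z}\m{Z}^\top+\m{N})\m{Y}=\m{Y}\m{G}$. Then $\m{H}=\m{G}-\m{K}$ satisfies
\begin{equation}
\label{eq:identity}
\m{Y}=\m{Z}+(\m{N}\m{Y}-\m{Z}\m{H})\m{G}^{-1},\qquad \|\m{H}\|_F\le\gamma^{-1}\|\m{Y}^\top\m{N}\m{Y}\|_F .
\end{equation}
\end{lemma}
\begin{proof}
The hypothesis reads $\m{Y}\m{G}=\m{Z}\m{K}+\m{N}\m{Y}$, which rearranges to the first claim. Multiplying it by $\m{Y}^\top$ gives $\m{Y}^\top\m{N}\m{Y}=\m{G}^2-\m{K}^2=\m{G}\m{H}+\m{H}\m{K}$. As $\m{H}$ is symmetric,
\[
\gamma\|\m{H}\|_F^2\le\tr(\m{H}\m{G}\m{H})+\tr(\m{H}\m{K}\m{H})=\tr(\m{H}\m{Y}^\top\m{N}\m{Y}),
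\]
and the Cauchy--Schwarz inequality gives the second claim.
\end{proof}

We now work on $\mathcal{E}_n$, with the notation of Section~\ref{sec:sketch}. Here $O(r)$ denotes a matrix of Frobenius norm at most $Cr$, and we use $\|\m{M}\m{M}'\|_F\le\|\m{M}\|\,\|\m{M}'\|_F$ without comment. Let $\m{Q}=(\m{I}+\bm\Theta)^{-1/2}$, so that
\[
\m{Z}=\m{Q}\tX,\qquad\m{N}=\m{Q}\m{E}\m{Q},\qquad C_0^{-1}\m{I}\preceq\m{Q}^2\preceq C_0\m{I},\qquad\|\m{E}\|+\|\m{N}\|\le C\eps .
\]

\paragraph{A first bound.}
We have $\m{Z}^\top\m{Z}\succeq2\gamma\m{I}$ with $\gamma=\lambda_{\min}(\Delta)/(4C_0)$, and $\|\m{N}\|<\gamma$ for large $n$. By Weyl's inequality, exactly $d$ eigenvalues of $\LA=\m{Z}\m{Z}^\top+\m{N}$ exceed $\gamma$, and they are at most $C$. These are the eigenvalues of $\m{G}$. Thus $\tX$, $\m{Z}$, $\m{Y}$ and $\m{G}^{-1}$ are all $O(1)$, and Lemma~\ref{lem:identity} gives
\begin{equation}
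\label{eq:crude}
\m{H}=O(\eps),\qquad\m{Y}-\m{Z}=O(\eps).
\end{equation}

\paragraph{Proof of (a).}
Put $\eta=\eps(1+\sigma)$. By Eq.~\eqref{eq:rows}, $|\theta_i|\le C\eps\|\xi_i\|$ and $\|(\m{E}\tX)_i\|\le C\eps n^{-1/2}\|\xi_i\|$. Recall also that $\|\tilde X_i\|\le Cn^{-1/2}$. Summing squares over the rows gives
\[
\bm\Theta\tX,\ \m{E}\tX=O(\eta),\qquad\bm\Theta^2\tX,\ \bm\Theta\m{E}\tX=O(\eta^2).
\]
The diagonal entries $q_i=(1+\theta_i)^{-1/2}$ of $\m{Q}$ satisfy $|q_i-1|\le C|\theta_i|$ and $|q_i-1+\theta_i/2|\le C\theta_i^2$. Hence
\begin{equation}
\label{eq:Z}
\m{Z}=\tX+O(\eta),\qquad\m{Z}=\tX-\tfrac12\bm\Theta\tX+O(\eta^2).
\end{equation}
By Eq.~\eqref{eq:crude}, $\m{Y}-\tX=O(\eta)$, and so $\m{Q}\m{Y}-\tX=\m{Q}(\m{Y}-\tX)+(\m{Z}-\tX)=O(\eta)$. Consequently
\begin{align*}
\m{N}\m{Y}&=\m{E}\tX+(\m{Q}-\m{I})\m{E}\tX+\m{Q}\m{E}(\m{Q}\m{Y}-\tX)=\m{E}\tX+O(\eta^2),\\
\m{Y}^\top\m{N}\m{Y}&=\tX^\top\m{E}\tX+(\m{Y}-\tX)^\top\m{E}\tX+O(\eta^2)=\eps^2\m{J}+O(\eta^2),\\
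\m{G}^{-1}&=\tD_n^{-1}+\m{G}^{-1}(\tX^\top\tX-\m{Y}^\top\m{Y})\tD_n^{-1}=\tD_n^{-1}+O(\eta).
\end{align*}
Inserting these three estimates and Eq.~\eqref{eq:Z} into Eq.~\eqref{eq:identity} yields
\[
\m{Y}=\tX-\tfrac12\bm\Theta\tX+\m{E}\tX\tD_n^{-1}+O\bigl(\eta^2+\eps^2\|\m{J}\|_F\bigr),
\]
which is (a).

\paragraph{Proof of (b).}
The matrix $\m{L}_+=\m{Y}\m{Y}^\top$ is the part of the spectral decomposition of $\LA$ with eigenvalues above $\gamma$. It does not depend on the choice of eigenvectors, and relabeling conjugates it by the permutation matrix. By Eq.~\eqref{eq:crude}, $\m{K}=\m{G}-\m{H}$ is positive definite for large $n$. Since $\m{L}_+\m{Z}=\m{Y}\m{K}$ and $\m{Z}^\top\m{L}_+\m{Z}=\m{K}^2$, we have
\[
\m{Y}=\m{L}_+\m{Z}\,(\m{Z}^\top\m{L}_+\m{Z})^{-1/2}.
\]
So $\m{Y}$ has the two properties in (b). The explicit terms in Eq.~\eqref{eq:expansion} have them too, and hence so does $\m{R}$. \qed

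\subsection{Proof of Theorem~\ref{thm:expansion}}
\label{sec:proof-frob}
Eqs.~\eqref{eq:good} and \eqref{eq:meansquare} already show that $n\rho_n\|\m{R}\|_F$ is bounded in probability. The other two assertions follow from a law of large numbers for functions of the rows of $\m{A}$.

\begin{lemma}
\label{lem:rows}
Let $\m{A}$ be the adjacency matrix of a graph on $n$ vertices with independent edges, and let $f_i\in[0,b]$ be a function of its $i$-th row. Then for $s>0$,
\[
\Pr\Bigl(\Bigl|\frac1n\sum_i(f_i-\Ex f_i)\Bigr|\ge s\Bigr)\le2e^{-ns^2/b^2}.
\]
\end{lemma}
\begin{proof}
We claim that $\Ex\prod_ig_i\le\prod_i(\Ex g_i^2)^{1/2}$ whenever each $g_i\ge0$ is a function of row $i$. Only $g_k$ and $g_l$ depend on $a_{kl}$. Replace each of them by its root mean square over $a_{kl}$. The right side is unchanged, and by Cauchy--Schwarz the left side does not decrease. Once this has been done for every pair $k<l$, all the functions are constant and the two sides agree. This proves the claim.

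Taking $g_i=e^{u(f_i-\Ex f_i)}$ and using Hoeffding's lemma, we get $\Ex\prod_ig_i\le e^{nu^2b^2/4}$. Now apply Markov's inequality with $u=\pm2s/b^2$.
\end{proof}

Let $\varphi_i$ stand for either $\|\xi_i\|^4$ or $\|B_n(X_i)\xi_i\|^2$. Given $\m{X}$, it is a function of row $i$ of $\m{A}$. Put $f_i=\min(\varphi_i,n^{1/4})$. By Eq.~\eqref{eq:tails} with $s=\log^2n$, with high probability $f_i=\varphi_i$ for all $i$. Also, on $\mathcal{G}_n$,
\[
0\le\Ex[\varphi_i-f_i\mid\m{X}]\le n^{-1/4}\,\Ex[\varphi_i^2\mid\m{X}]\le Cn^{-1/4}.
\]
Lemma~\ref{lem:rows} with $b=n^{1/4}$ and $s=n^{-1/8}$ now shows that, with high probability,
\begin{equation}
\label{eq:average}
\Bigl|\frac1n\sum_i\bigl(\varphi_i-\Ex[\varphi_i\mid\m{X}]\bigr)\Bigr|\le Cn^{-1/8}.
\end{equation}

The first choice of $\varphi_i$ gives $\sigma=O_{\Pr}(1)$. Eq.~\eqref{eq:tails} gives $\|\m{J}\|_F=O_{\Pr}(1+\sqrt{\rho_n\log n})$. Together with Proposition~\ref{prop:main}(a) and Eq.~\eqref{eq:good}, these prove Eq.~\eqref{eq:remainder}.

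For the second choice, Eqs.~\eqref{eq:linear}, \eqref{eq:average} and \eqref{eq:lln} and the Borel--Cantelli lemma give, almost surely,
\begin{align*}
n\rho_n\|\bX\m{W}-\tX-\m{R}\|_F^2&=\frac1n\sum_i\|B_n(X_i)\xi_i\|^2\\
&=\frac1n\sum_i\tr\,(B_n\Gamma_nB_n^\top)(X_i)+o(1)\\
&=\frac1n\sum_i\tr\tS(X_i)+o(1)\longrightarrow\int\tr\tS\,dF .
\end{align*}
By Eq.~\eqref{eq:remainder}, $\sqrt{n\rho_n}\,\|\m{R}\|_F=O_{\Pr}(\eps+\sqrt{\log n/n})$, which tends to zero almost surely. Eq.~\eqref{eq:frobenius} follows by the triangle inequality. \qed

\begin{remark}
\label{rem:threshold}
Theorem~\ref{thm:clt} still holds if the growth condition in Eq.~\eqref{eq:sparsity} is weakened to $\liminf\kappa n\rho_n/\log n>1$. Its proof used that condition only through $\eps\to0$ and $\Pr(\mathcal{E}_n)\to1$ for some $C_0$. Lemma~\ref{lem:norm} still applies because $\kappa\le1$, so only the degrees need checking. For some $\beta>0$, with probability tending to one, all the conditional means $\bar d_i=t_i-p_{ii}$ are at least $(1+\beta)\log n$. By Chernoff's bound, the events $d_i\le u\bar d_i$ for $u<1$ and $d_i\ge u\bar d_i$ for $u>1$ have conditional probability at most $\exp(-(u\log u-u+1)\bar d_i)$. The coefficient $u\log u-u+1$ tends to $1$ as $u\downarrow0$ and equals $1$ at $u=e$. A union bound gives $\Pr(\mathcal{E}_n)\to1$ for large $C_0$.
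\end{remark}

\begin{remark}
In the sparsity range of \cite{TP}, Theorem~\ref{thm:clt} does not need the sharp bound of Lemma~\ref{lem:norm}. The cruder estimate $\|\m{A}-\m{P}\|=O_{\Pr}(\sqrt{n\rho_n\log n})$ of \cite{oliveira} lets the argument of Section~\ref{sec:proof-prop} run with $\eta=\eps(\sqrt{\log n}+\sigma)$. This multiplies the bound in Eq.~\eqref{eq:meansquare} by $\log^2n$, which suffices when $n\rho_n=\omega(\log^2n)$.
\end{remark}

\end{document}
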